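# The Price of Individually Compressed Caches for Correlated Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassanzadeh, Tulino, Llorca and Erkip proposed filling caches with individually compressed pieces of correlated files and compressing jointly only at delivery. We determine the worst-case cost of this architecture for static memoryless libraries with uniform demands, when alphabets and file lengths are unrestricted. Consider $K$ receivers and $N$ files, with $G=\min\{K^{1/2},N^{1/3}\}\ge 8$. If individually compressed caches are given $\beta$ times more memory than unrestricted caches, where $\beta\le G$ is bounded away from $1$ from above, the worst-case ratio of the two optimal rates is $\Theta(G/\beta)$. The lower bound also holds at equal memory, and allows arbitrary per-file encoders and arbitrary delivery. For independent files of equal size, this ratio is known to be at most about $2$.

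The gap occurs for libraries of random low-rank matrices. Over a wide range of cache sizes, individually compressed caches reduce the load by only a constant factor, whereas a new scheme reduces it in proportion to the aggregate cache size. The scheme runs coded multicast in both directions: the caches also store sums that serve all possible demands, and the sender transmits the side information needed to decode them.

## I. Introduction

In a broadcast network with caches, coded multicast divides the load by roughly the number of copies of the library that the caches hold together [2]. For independent files of equal size, storing uncoded pieces of each file is enough to come within a factor $2.00884$ of the optimal rate [3].

When the files are correlated, the designer must decide where to exploit the correlation. Hassanzadeh, Tulino, Llorca and Erkip [1] argued for doing so during delivery. Their caches hold individually compressed pieces, which later act as references for compressing the requested files. The attraction is robustness, since a change to one file leaves the cached pieces of all other files valid. They bounded the loss of this approach for two files and two receivers.

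We ask how much any scheme with this architecture can lose in a large network. The loss turns out to be polynomial in the size of the network, and we find its order.

### A. Related Work

For general correlated sources, the two-step scheme of [4] applies Gray–Wyner coding before caching. It has additive optimality guarantees for two files, and for three files with two receivers. Libraries made of independent blocks shared by fixed subsets of files are studied in [5], [6], and [6] proves optimality under uncoded placement in several regimes. General inner and outer bounds appear in [7], with a constant gap for independent files. Coded placement is known to help for independent files [8], [9], but only within the constant of [3]. We are not aware of an earlier polynomial gap between uncoded and coded placement in this network.

Our scheme borrows several ideas. Coded multicast can deliver linear combinations with public coefficients [10]. The privacy keys of Yan and Tuninetti [11] write a request as a public combination plus a cached key. Gholami et al. [12] extend this decomposition to two-server private information retrieval (PIR). They also treat a cache and a multicast codeword as the answers of two servers, which suggests that the two can trade roles. Virtual users appear in demand-private caching [13].

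In [11], [12], the sender announces a masked request for every receiver, at a cost that is negligible for long files. In our libraries the coefficients change with every symbol, and announcing them is precisely the cost to be avoided. Our keys are therefore interference terms of a coded multicast. They depend on the whole demand vector, and the new step is to store all of them at once. Our converse uses conditionally independent copies, a device familiar from [15].

### B. Contributions

All results concern static memoryless libraries, uniform demands and arbitrarily long files.

- We give a jointly coded scheme for libraries whose files are hidden combinations of shared templates (Theorem 1).
- For these libraries, we prove a converse for every placement that changes little when one file is replaced (Theorem 2). It covers all individually compressed placements and puts no restriction on delivery.
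- For a family of low-rank libraries with $N=K^{3/2}$, the scheme is order-optimal and beats all individually compressed placements by $\Omega(\sqrt K)$ (Theorem 3). A gap of $K^{1/2-o(1)}$ arises when files merely share blocks (Theorem 4). In both families the alphabet grows with $K$.
- We show that the low-rank gap is the largest possible for any library, up to a constant, once the individually compressed caches are enlarged by a fixed factor $\beta>1$ (Theorem 5).

### C. Paper Organization

Sec. II gives the model and Sec. III the scheme. Sec. IV treats template libraries and Sec. V arbitrary libraries. Secs. VI and VII contain the discussion and conclusion. The longer proofs are in the appendices.

## II. Network Model and Problem Formulation

We use the static setting of [1]. Logarithms are binary, and $[n]=\{1,\dots,n\}$.

A sender holds files $W_n^F=(W_n(1),\dots,W_n(F))$, $n\in[N]$. The vectors $(W_1(i),\dots,W_N(i))$ are i.i.d. over $i$, with an arbitrary distribution on a finite alphabet. For $J\subseteq[N]$, $H(W_J)$ denotes the joint entropy of one symbol of each file in $J$.

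Receiver $k\in[K]$ first stores a function $Z_k$ of the library that takes at most $2^{MF}$ values. A demand $\mathbf d$, uniform on $\mathcal D=[N]^K$, is then revealed to everyone, and the sender multicasts a binary string $Y_{\mathbf d}$. Receiver $k$ estimates $W^F_{d_k}$ from $(\mathbf d,Y_{\mathbf d},Z_k)$.

**Definition 1.** A pair $(R,M)$ is *achievable* if there is a sequence of schemes with memory $M$ and $F\to\infty$ whose error probability vanishes for every $\mathbf d$, and whose codeword length, averaged over library and demand, is at most $RF+o(F)$. The *rate-memory region* is the closure of the set of achievable pairs. The smallest rate in this region at memory $M$ is $R^*(M)$.

**Definition 2.** A placement is *individually compressed* if
$$Z_k=\big(f_{k,1}(W_1^F),\dots,f_{k,N}(W_N^F)\big),$$
where $f_{k,n}$ takes at most $2^{M_{k,n}F}$ values and $\sum_nM_{k,n}\le M$. The optimal rate under this restriction is $R_{\rm ind}(M)$.

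The functions $f_{k,n}$ are arbitrary and may be designed with knowledge of the library distribution. The class includes all uncoded placements and the placements of [1]. We study the *price of individual compression*,
$$\Pi(K,N,\beta)=\sup\frac{R_{\rm ind}(\beta M)}{R^*(M)},$$
where the supremum is over all libraries of $N$ files and all $M>0$ with $R^*(M)>0$.

**Definition 3.** Let $\mathcal A\subseteq\mathbb F_2^D$ be a set of at least two row vectors, and let $\alpha=\log|\mathcal A|$. A *template library* has symbols
$$W_n(i)=a_n(i)B(i)\in\mathbb F_2^L .$$
Here $B(i)$ is a uniform $D\times L$ binary matrix, $a_n(i)$ is uniform on $\mathcal A$, and all these variables are independent.

The rows of $B(i)$ are the templates, and $a_n(i)$ is the coefficient vector of file $n$. We use two cases.

- **Low-rank library:** $\mathcal A=\mathbb F_2^D$. At each position, the library is a random $N\times L$ matrix of rank at most $D$.
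- **Shared-block library:** $\mathcal A$ is the set of unit vectors. Each symbol of each file is a copy of one of $D$ blocks.

To measure robustness, write $X=(B,a_1,\dots,a_N)$ for the length-$F$ sequences behind a template library. Let $a_1',\dots,a_N'$ be fresh independent coefficient sequences. For $S\subseteq[N]$, let $X^S$ be $X$ with $a_n$ replaced by $a'_n$ for all $n\in S$. Thus the files in $S$ are replaced by new files built from the same templates.

**Definition 4.** A placement for a template library has *sensitivity at most $\Gamma$* if, for every $k$,
$$\sum_{n=1}^N H\big(Z_k(X^{\{n\}})\,\big|\,Z_k(X)\big)\le \Gamma F .$$

An individually compressed placement has sensitivity at most $M$, because replacing file $n$ changes only its $n$th component. The same bound holds if the sender is given $B,a_1,\dots,a_N$ and encodes each of these separately.

## III. Proposed Jointly Coded Scheme

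**Motivating Example.** Take a low-rank library with $K=2$, $F=2$ and $D\ll L$. Suppose that receiver $k$ stores $B(k)$ and all coefficients $a_n(k)$. The sender can deliver both missing coefficient vectors with the single sum
$$y=a_{d_1}(2)+a_{d_2}(1).$$
Receiver 1 still needs
$$W_{d_1}(2)=yB(2)+a_{d_2}(1)B(2).$$

The first term has the public coefficient $y$. Anyone holding $B(2)$ can compute it, so it can be delivered by coded multicast, here through $yB(1)+yB(2)$.

The second term has a coefficient that receiver 1 has known since the caching phase. However, the receiver did not know $d_2$ then, and storing all $N$ possible terms would be expensive.

This difficulty is itself a coded caching problem. Suppose that a receiver will need either $(x_1,x_2)$ or $(x_1',x_2')$, and can compute $x_i$ and $x_i'$ from $B(i)$. It stores only $x_2+x_1'$. The sender transmits $B(1)$ in the first case and $B(2)$ in the second. The cache now acts as the multicast codeword, and the transmission acts as the side information. The same transmission serves every receiver that has prepared its cache in this way.

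**Proposed Scheme.** We use the design of Maddah-Ali and Niesen three times.

**Lemma 1** ([2])**.** *Let $\mathcal U$ be a finite set and $0<p\le1$. There are an integer $Q$, sets $I_u\subseteq[Q]$ with $|I_u|\le pQ$ for $u\in\mathcal U$, and a partition of $\{(u,i):i\notin I_u\}$ into at most $Q/p$ cliques, such that $i'\in I_u$ whenever $(u,i)$ and $(u',i')$ are distinct members of one clique. For $p=1$ there are no cliques.*

*Proof.* Let $t=\lfloor p|\mathcal U|\rfloor$. Identify $[Q]$ with the $t$-subsets of $\mathcal U$, and let $I_u$ consist of those containing $u$. Each $(t+1)$-subset $\mathcal S$ gives the clique $\{(u,\mathcal S\setminus\{u\}):u\in\mathcal S\}$. The number of cliques is $Q(|\mathcal U|-t)/(t+1)\le Q/p$. ∎

By repetition, the lemma also holds with any multiple of $Q$ in place of $Q$.

**Definition 5.** A *$(\mathcal G,\ell)$-splitting* of a template library consists of a finite abelian group $\mathcal G$ and maps
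$$v:\mathcal A\to\mathcal G,\qquad \chi:\mathcal G\times\mathbb F_2^{D\times L}\to\mathbb F_2^\ell$$
with the following property. For all $a\in\mathcal A$, all matrices $B$ and all $z\in\mathcal G$, the symbol $aB$ is a fixed function of $(z,y,\chi(z,B),\chi(y,B))$, where $y=z+v(a)$.

The low-rank library has an $(\mathbb F_2^D,L)$-splitting, with $v(a)=a$ and $\chi(z,B)=zB$.

Fix a splitting and $p_1,p_2,p_3\in(0,1]$. For suitably divisible $F$, Lemma 1 gives three designs on the positions $[F]$.

- Design 1 has $\mathcal U=[K]$, parameter $p_1$ and sets $I_k^1$.
- Design 2 has $\mathcal U=[K]$, parameter $p_2$ and sets $I_k^2$.
- Design 3 has $\mathcal U=\mathcal D$, parameter $p_3$ and sets $I_{\mathbf d}^3$. Its users are the demand vectors.

The sender need not observe $X$. The scheme is correct for every factorization $W_n(i)=a_n(i)B(i)$ with coefficients in $\mathcal A$, so the sender picks one by a fixed rule.

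For every $k$, $\mathbf d$ and $i$, we define two shares of the requested coefficient. If $i\in I_k^1$, set $y_{k,\mathbf d}(i)=0$. Otherwise, let $C$ be the clique of Design 1 containing $(k,i)$, and set
$$y_{k,\mathbf d}(i)=\sum_{(j,i')\in C}v\big(a_{d_j}(i')\big).\tag{1}$$
In both cases, set
$$z_{k,\mathbf d}(i)=y_{k,\mathbf d}(i)-v\big(a_{d_k}(i)\big).\tag{2}$$
By the clique property, $z_{k,\mathbf d}(i)$ involves only coefficients at positions in $I^1_k$.

### A. Cache Encoder

Receiver $k$ stores three parts.

- **(C1)** The coefficients $a_n(i)$, for all $n\in[N]$ and $i\in I_k^1$.
- **(C2)** The matrices $B(i)$, for $i\in I_k^2$.
- **(C3)** For every clique $C$ of Design 3, the sum $\bigoplus_{(\mathbf d',i)\in C}\chi\big(z_{k,\mathbf d'}(i),B(i)\big)$.

### B. Multicast Encoder

For demand $\mathbf d$, the sender transmits three parts.

- **(M1)** For every clique of Design 1, the sum in (1).
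- **(M2)** For every clique $C$ of Design 2, the sum $\bigoplus_{(j,i)\in C}\chi\big(y_{j,\mathbf d}(i),B(i)\big)$.
- **(M3)** The matrices $B(i)$, for $i\in I^3_{\mathbf d}$.

### C. Multicast Decoder

From (M1), receiver $k$ knows $y_{j,\mathbf d}(i)$ for *every receiver* $j$ and every $i$. From (C1), it knows $z_{k,\mathbf d'}(i)$ for *every demand* $\mathbf d'$ and every $i$. It decodes position $i$ in three steps.

1. It finds $\chi(y_{k,\mathbf d}(i),B(i))$. If $i\in I_k^2$, it computes this from (C2). Otherwise, it takes the sum in (M2) whose clique contains $(k,i)$. All other terms have positions in $I_k^2$, so it computes and removes them.
2. It finds $\chi(z_{k,\mathbf d}(i),B(i))$. If $i\in I^3_{\mathbf d}$, it computes this from (M3). Otherwise, it takes the sum in (C3) whose clique contains $(\mathbf d,i)$. All other terms have positions in $I^3_{\mathbf d}$, so it computes and removes them.
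3. It recovers $W_{d_k}(i)$ by (2) and Definition 5.

**Theorem 1.** *For a template library with a $(\mathcal G,\ell)$-splitting, any $K$ and any $M>0$,*
$$R^*(M)\le\frac{3\,(N\alpha\log|\mathcal G|+2DL\ell)}{M}.$$
*In particular, for the low-rank library,*
$$R^*(M)\le \frac{3\,(ND^2+2DL^2)}{M}.\tag{3}$$

*Proof.* The scheme makes no errors. Apart from rounding, its costs per position are at most the following, for every demand.

| Part | Memory | Rate |
|---|---|---|
| 1 | $p_1N\alpha$ | $\log\lvert\mathcal G\rvert/p_1$ |
| 2 | $p_2DL$ | $\ell/p_2$ |
| 3 | $\ell/p_3$ | $p_3DL$ |

An entry containing $1/p_j$ can be replaced by zero when $p_j=1$. With $\mu=M/3$, choose
$$p_1=\min\Big\{1,\frac{\mu}{N\alpha}\Big\},\qquad p_2=\min\Big\{1,\frac{\mu}{DL}\Big\},\qquad p_3=\min\Big\{1,\frac{\ell}{\mu}\Big\}.$$
Each part uses memory at most $\mu$. The three rates are at most $N\alpha\log|\mathcal G|/\mu$, $DL\ell/\mu$ and $DL\ell/\mu$. ∎

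## IV. Performance with Template Libraries

Part (C3) mixes the templates with the coefficients of many files. The next theorem limits what can be achieved without such mixing.

**Theorem 2.** *Consider a template library. Let $s\le K$ and $T$ be positive integers. Let $\gamma>0$ be such that the span of any fewer than $T$ vectors of $\mathcal A$ contains at most $2^{-\gamma}|\mathcal A|$ elements of $\mathcal A$. If $(R,M)$ is achieved with sensitivity at most $\Gamma$, then*
$$1\le\frac{M+R}{LT}+\frac{s\Gamma}{NL}+\frac{\alpha}{L}+\frac1\gamma\Big(1+\frac Rs+\frac{s\alpha}{2N}\Big).\tag{4}$$
*This holds even if the encoders observe $X$.*

*Proof.* See Appendix A. ∎

The idea is that a short codeword says little about any one receiver's coefficients, so they can be redrawn many times while the codeword stays fixed. Each redraw reveals a new combination of the templates. If the cache changes little at each redraw, we obtain an impossibly short description of a large part of $B$.

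### A. Low-Rank Library

For the low-rank library with $D$ even, we may take $T=\gamma=D/2$. Then (4) becomes
$$1\le\frac{2(M+R)}{DL}+\frac{s\Gamma}{NL}+\frac{2R}{sD}+\Big(\frac DL+\frac2D+\frac sN\Big).\tag{5}$$
Suppose now that, for an integer $g$,
$$D\ge g\ge8,\qquad L=gD,\qquad K\ge g^2,\qquad N\ge g^2D.\tag{6}$$
Take $s=g^2$. The last bracket in (5) is at most $4/g\le1/2$, the two terms containing $R$ sum to at most $4R/(gL)$, and $s/N\le 1/D$. Hence
$$R\ge\frac{gL}{8}\Big(1-\frac{4M+2\Gamma}{DL}\Big).\tag{7}$$

Each file has $L$ bits per position, so memory $M=mL$ corresponds to $m$ files.

**Theorem 3.** *Let $g\ge8$ be even. Consider the low-rank library with $D=g$, $L=g^2$ and $N=g^3$, and let $K=g^2$. Then $R^*(0)\le2gL$, and for $1\le m\le g$,*
$$\frac{g}{90\,m}\le\frac{R^*(mL)}{L}\le\frac{9g}{m},\qquad\qquad \frac{R_{\rm ind}(mL)}{L}\ge\frac{g-6m}{8}.$$

*Proof.* See Appendix C. ∎

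This library has entropy $\Theta(g^2L)$, so the caches together hold $\Theta(m)$ copies of it. The optimal rate decreases as $1/m$, which is the full global caching gain. In contrast, for $m\le g/12$, no individually compressed placement goes below $1/32$ of the load *without caches*. At $m=g/12$ (with $g\ge12$), joint coding needs at most $108$ file transmissions, while individual compression needs at least $\sqrt K/16$.

Allowing moderately more sensitivity does not remove the loss.

**Corollary 1.** *For every $K\ge64$ and $\Delta\ge1$, there are a low-rank library and a memory $M$ with $R^*(M)>0$ such that every scheme with memory $M$ and sensitivity at most $\Delta M$ has rate*
$$R\ge\frac{1}{3456}\sqrt{\frac K\Delta}\;R^*(M).$$

*Proof.* See Appendix C. ∎

Thus a placement rule that is within a constant factor of optimal on all low-rank libraries must sometimes have sensitivity $\Omega(KM)$.

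### B. Shared-Block Library

The gap does not require algebraic correlation. It also occurs when files are related only by having blocks in common.

**Theorem 4.** *Let $g\ge32$ be a power of two. Consider the shared-block library with $D=L=g$ and $N=g^3$, and let $K=g^2$. For every $m>0$,*
$$\frac{R^*(mL)}{L}\le\frac{g^{1+o(1)}}{m},\qquad\qquad\frac{R_{\rm ind}(mL)}{L}\ge\frac g{34}-m,$$
*where $o(1)$ depends only on $g$ and vanishes as $g\to\infty$. At $m=g/68$, the ratio of the two rates is at least $K^{1/2-o(1)}$.*

*Proof.* See Appendix C. The splitting comes from the PIR scheme of Dvir and Gopi [14]. ∎

## V. Performance with Arbitrary Libraries

Our main result shows that low-rank libraries are the worst case, in terms of the number of receivers, the number of files and the extra memory.

**Theorem 5.** *Let $G=\min\{K^{1/2},N^{1/3}\}\ge8$. For static memoryless libraries with uniform demands, and $1<\beta\le G$,*
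$$\frac1{3072}\cdot\frac G\beta\;\le\;\Pi(K,N,\beta)\;\le\;120\Big(\frac{\beta+1}{\beta-1}\Big)^2\cdot\frac G\beta .$$
*The lower bound also holds for $\beta=1$.*

*Proof.* See Appendix D. ∎

Extra memory therefore trades against extra rate, and for $2\le\beta\le G$ the product of the two factors is $\Theta(G)$. The scheme behind the upper bound follows the principle of [1]. It stores separately compressed reference files and compresses the requested files against them at delivery. Its guarantee does not depend on the alphabet or on the joint distribution.

## VI. Discussion

These results concern fundamental limits, and the constants have not been optimized. The bounds of Theorem 3 separate only when $g>1728$. Design 3 has $N^K$ virtual users, so the scheme also needs extremely long files.

Three questions remain open. We do not prove the upper bound of Theorem 5 at $\beta=1$. Our lower bounds use alphabets that grow with $K$, so they do not determine the price for a fixed alphabet. Finally, sensitivity measures the cost of refreshing a cache immediately after a file is replaced. We have not analyzed systems that defer such refreshes over many delivery rounds.

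## VII. Conclusion

For correlated content, coding across files in the caches can reduce the load by a polynomial factor. For static memoryless libraries with uniform demands and any fixed memory advantage $\beta>1$, the worst-case price of individual compression is $\Theta(\min\{K^{1/2},N^{1/3}\})$. On the libraries that attain this price, the lost gain is recovered by letting the caches and the shared link each act as the multicast codeword for the other.

## Appendix A: Proof of Theorem 2

A binary string with expected length $\lambda$ has entropy at most $\lambda+\log(e(1+\lambda))$. Hence, for any sequence of schemes achieving $(R,M)$,
$$\frac1{|\mathcal D|}\sum_{\mathbf d}H(Y_{\mathbf d})\le RF+o(F).\tag{8}$$

**Lemma 2.** *Let $T$ and $\gamma$ be as in Theorem 2. Let $B$ be a sequence of $F$ independent uniform $D\times L$ matrices. Let $a\in\mathcal A^F$ and a discrete variable $\Omega$ be jointly distributed with $B$ in any way. Put $W=(a(i)B(i))_{i\in[F]}$ and $\delta=\alpha-H(a\mid\Omega,B)/F$. Then*
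$$H(\Omega)+T\,H(W\mid\Omega)+TF\alpha\ \ge\ LTF\Big(1-\frac{1+\delta}{\gamma}\Big).\tag{9}$$

*Proof.* Given $(\Omega,B)$, draw $a^1,\dots,a^T$ independently from the conditional law of $a$. Let $W^j(i)=a^j(i)B(i)$, and let $V$ be the list of all pairs $(a^j,W^j)$. Each $(\Omega,W^j)$ has the law of $(\Omega,W)$. Therefore $H(V)$ is at most the left side of (9).

Let $r_i$ be the rank of $a^1(i),\dots,a^T(i)$. Given $V$, the matrix $B(i)$ lies in a known affine space of dimension $L(D-r_i)$. Since $H(B)=FDL$,
$$H(V)\ge H(B)-H(B\mid V)\ge L\sum_i\mathbb E\,r_i .$$

Let $q_{j,i}$ be the probability that $a^j(i)$ lies in the span of $a^1(i),\dots,a^{j-1}(i)$. Revealing first whether this event occurs gives
$$H\big(a^j(i)\mid a^1(i),\dots,a^{j-1}(i)\big)\le1+\alpha-\gamma q_{j,i}.$$
By conditional independence,
$$F(\alpha-\delta)=H(a^j\mid\Omega,B,a^1,\dots,a^{j-1})\le\sum_i(1+\alpha-\gamma q_{j,i}).$$
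Thus $\sum_iq_{j,i}\le F(1+\delta)/\gamma$ for each $j$. Since $\mathbb E\,r_i=\sum_j(1-q_{j,i})$, inequality (9) follows. ∎

Now fix $\mathbf d$ and let $S=\{d_1,\dots,d_s\}$. For $k\le s$, define
$$\Omega_k=\big(Y_{\mathbf d}(X),\,Z_k(X^S)\big).$$
This pairs the true codeword with a cache computed after the files in $S$ have been replaced. We apply Lemma 2 with $a=a_{d_k}$ and $\Omega=\Omega_k$, and bound its three entropies on average over $k\in[s]$ and $\mathbf d$.

*1) The entropy of $\Omega_k$.* By (8), its average is at most $(M+R)F+o(F)$.

*2) The uncertainty about the requested file.* Let $\sigma_{k,n}=H(Z_k(X^{\{n\}})\mid Z_k(X))$. For $n\notin S'$, the pair $(X^{S'\cup\{n\}},X^{S'})$ has the same law as $(X,X^{\{n\}})$. Restore the files of $S$ one at a time, and use the triangle inequality for conditional entropy. This gives
$$H\big(Z_k(X)\mid Z_k(X^S)\big)\le\sum_{n\in S}\sigma_{k,n}.$$
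By Fano's inequality,
$$H(W_{d_k}^F\mid\Omega_k)\le\sum_{n\in S}\sigma_{k,n}+o(F).$$
Each $n$ belongs to $S$ with probability at most $s/N$. The average is therefore at most $s\Gamma F/N+o(F)$.

*3) The uncertainty about the coefficients.* The variable $X^S$ is independent of $(a_n)_{n\in S}$, and it determines $B$ and every $Z_k(X^S)$. Hence
$$\sum_{k=1}^sH(a_{d_k}\mid\Omega_k,B)\ \ge\ H\big((a_n)_{n\in S}\mid Y_{\mathbf d},X^S\big)\ \ge\ |S|\alpha F-H(Y_{\mathbf d}).$$
Counting pairs of equal demands gives $\mathbb E|S|\ge s-s^2/(2N)$. So the average of $\delta$ is at most $R/s+s\alpha/(2N)+o(1)$.

Inequality (9) is linear in these three quantities. Averaging it, dividing by $LTF$ and letting $F\to\infty$ gives (4). ∎

## Appendix B: Two Lemmas for Arbitrary Libraries

For a set $\mathcal S$ of receivers, write $\mathbf d(\mathcal S)=\{d_k:k\in\mathcal S\}$. For a set $J$ of reference files and an integer $s\ge1$, define
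$$\psi_s(J,\mathbf d)=\max_{\mathcal S\subseteq[K],\ |\mathcal S|\le s}H\big(W_{\mathbf d(\mathcal S)}\mid W_J\big).$$
When $J$ is random, these entropies are evaluated at its realization.

**Lemma 3.** *Let $(R,M)$ lie in the rate-memory region, with $R>0$.*

*(a) For every integer $s\ge1$ and every $x>sM$, there is a random set $J\subseteq[N]$, independent of $\mathbf d$, such that*
$$\mathbb E\,H(W_J)\le x,\qquad\mathbb E\,\psi_s(J,\mathbf d)\le\frac{xR}{x-sM}.$$

*(b) If $s\le K$ and $\tau$ are positive integers with $s\tau\ge N$, then $H(W_{[N]})\le2(sM+\tau R)$.*

*Proof.* For any receiver set $\mathcal S$ and demands $\mathbf e^1,\dots,\mathbf e^\tau$, Fano's inequality gives the cut-set bound
$$F\,H\big(W_{\mathbf e^1(\mathcal S)\cup\dots\cup\mathbf e^\tau(\mathcal S)}\big)\le|\mathcal S|MF+\sum_{j=1}^\tau H(Y_{\mathbf e^j})+o(F).\tag{10}$$
The inequalities that we derive from it are linear in $(R,M)$, so they extend from achievable pairs to the closure.

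(a) Let $s'=\min\{s,K\}$, and draw independent uniform demands $\mathbf d^1,\mathbf d^2,\dots$. Start from $J^0=\emptyset$. At step $j$, choose a set $\mathcal S_j$ of $s'$ receivers attaining $\psi_s(J^{j-1},\mathbf d^j)$, and put $J^j=J^{j-1}\cup\mathbf d^j(\mathcal S_j)$.

To apply (10), we move the chosen requests to one common set of receivers. Reorder each $\mathbf d^j$ so that the entries in $\mathcal S_j$ come first. Then permute the coordinates of all these vectors by one independent uniform permutation, and call the results $\mathbf e^j$.

Each $\mathbf e^j$ is a uniform rearrangement of $\mathbf d^j$, so it is uniform on $\mathcal D$. The image $\mathcal S$ of $[s']$ under the permutation satisfies $\mathbf e^j(\mathcal S)=\mathbf d^j(\mathcal S_j)$ for all $j$. Averaging (10) and using (8), we obtain, for every $\tau\ge0$,
$$\mathbb E\,H(W_{J^\tau})\le sM+\tau R .$$

By the chain rule, the left side equals $\sum_{j\le\tau}\mathbb E\,\psi_s(J^{j-1},\mathbf d)$, where $\mathbf d$ is an independent demand. The terms are nonincreasing in $j$, so the last is at most $R+sM/\tau$. Choose $\tau=\lfloor(x-sM)/R\rfloor+1$ and $J=J^{\tau-1}$. Both claimed bounds follow.

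(b) Apply (10) with $\mathcal S=[s]$ and $\tau$ independent uniform demands. Each file belongs to the decoded set $J$ with probability $1-(1-1/N)^{s\tau}\ge1/2$. By the chain rule,
$$sM+\tau R\ \ge\ \mathbb E\,H(W_J)\ \ge\ \sum_n\Pr(n\in J)\,H(W_n\mid W_{[n-1]})\ \ge\ \tfrac12H(W_{[N]}).\qquad∎$$

**Lemma 4.** *For any $J_0,J_1\subseteq[N]$, integer $s\ge1$ and $0<p\le1$, the rate-memory region under individually compressed placement contains the point with memory $H(W_{J_0})+pH(W_{J_1})$ and rate*
$$\mathbb E\Big[\Big(1+\frac1{ps}\Big)\psi_s(J_0,\mathbf d)+H\big(W_{\mathbf d([K])}\mid W_{J_1}\big)\Big].$$
*The term $H(W_{J_0})$ may be moved from the memory to the rate.*

*Proof.* We use the Slepian–Wolf theorem [16]: memoryless sources can be encoded separately at any total rate above their joint entropy given the decoder's side information. We suppress this arbitrarily small excess.

Apply Lemma 1 with $\mathcal U=[K]$, and cut every file into $Q$ equal packets. Receiver $k$ stores Slepian–Wolf encodings of the files in $J_0$, and of the packets indexed by $I_k$ of the files in $J_1$. This placement is individually compressed and has the stated memory. Alternatively, the files in $J_0$ can be multicast at the start of delivery.

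Write $\psi=\psi_s(J_0,\mathbf d)$. Delivery has three steps.

1. Select requested files one at a time, each with the largest conditional entropy given $J_0$ and the earlier selections. Stop after $s$ files, or when none remain. Multicast the selected set $S$ conditionally on $J_0$, at rate at most $\psi$. The successive conditional entropies are nonincreasing, so $H(W_{d_k}\mid W_{J_0\cup S})\le\psi/s$ for every $k$.
2. For each packet index, multicast an encoding of that packet of all requested files, conditionally on that packet of the files in $J_1$. The total rate is $H(W_{\mathbf d([K])}\mid W_{J_1})$. Receiver $k$ now knows the packets indexed by $I_k$ of every requested file.
3. For each $k$ and $i\notin I_k$, form a Slepian–Wolf encoding of packet $i$ of file $d_k$, at rate $\psi/s$, for a decoder that knows the files in $J_0\cup S$. Multicast the XOR of these encodings over each clique, at total rate at most $\psi/(ps)$. By step 2, receiver $k$ can cancel the other encodings in its cliques. By step 1, it can decode its own. ∎

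By time sharing, Lemma 4 also applies to random $J_0$ and $J_1$, with memory and rate replaced by their expectations.

## Appendix C: Proofs of Theorem 3, Corollary 1 and Theorem 4

Consider a low-rank library with $L\ge D$. The expected number of vectors $a$ with $aB(i)=0$ is at most $1+2^{D-L}\le2$. By Jensen's inequality, the expected rank of $B(i)$ is at least $D-1$. Conditioning on $B(i)$ gives
$$H(W_{[N]})\ge N(D-1).\tag{11}$$
Lemma 3(b) with $s=1$ then shows that $R^*(M)>0$ whenever $2M<N(D-1)$. This condition holds at the memories used for Corollary 1 and for the lower bound of Theorem 5.

### A. Theorem 3

Without caches, the sender can transmit $B$ and the requested coefficients. This has rate $DL+KD=2gL$.

Since $ND^2=DL^2=g^5$, bound (3) gives $R^*(mL)\le9gL/m$. The parameters satisfy (6), so (7) with $\Gamma=M=mL$ gives the bound on $R_{\rm ind}$.

For the lower bound on $R^*$, take $s=\lfloor g^2/(4m)\rfloor$ and $\tau=\lceil N/s\rceil$. Then $g^2/(8m)\le s\le K$, $sM\le g^4/4$ and $\tau\le16gm$. By (11), $H(W_{[N]})\ge7g^4/8$. Lemma 3(b) yields
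$$\frac{7g^4}{16}\le\frac{g^4}4+16gm\,R^*(mL).$$
Hence $R^*(mL)\ge3g^3/(256m)\ge gL/(90m)$. ∎

### B. Corollary 1

Let $w=\lceil\sqrt{\Delta K}\rceil\ge8$, and take
$$D=2K,\qquad L=wD,\qquad N=w^2D,\qquad M=DL/12.$$
Apply (5) with $s=K$ and $\Gamma=\Delta M$. The last bracket is below $1/2$. Also $s\Gamma/(NL)\le M/(DL)$ and $L\ge K$. Hence
$$\frac12\le\frac{3M}{DL}+\frac{4R}{KD},$$
so $R\ge KD/16$. Since $ND^2=DL^2$, bound (3) gives $R^*(M)\le108wD$. The ratio is at least $K/(1728w)$, and $w\le2\sqrt{\Delta K}$. ∎

### C. Theorem 4

Apply Theorem 2 with $s=g^2$, $T=g/16$, $\gamma=4$, $\alpha=\log g$ and $\Gamma=M$. This gives
$$1\le\frac{17(M+R)}{g^2}+\frac14+\frac{9\log g}{8g}.$$
For $g\ge32$, the last two terms sum to less than $1/2$. Thus $M+R\ge g^2/34$, which is the bound on $R_{\rm ind}$.

For the upper bound, we use the protocol of Dvir and Gopi [14] in the following form. For every $D$ there are an integer $h=D^{o(1)}$, distinct vectors $v_1,\dots,v_D\in\mathbb Z_6^h$, and an answer map $\mathrm{ans}:\mathbb Z_6^h\times\{0,1\}^D\to\{0,1\}^{O(h)}$ with this property: for every database $b\in\{0,1\}^D$, index $j$ and $z\in\mathbb Z_6^h$, the bit $b_j$ is determined by $j$, $z$, $\mathrm{ans}(z,b)$ and $\mathrm{ans}(z+v_j,b)$.

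Map the $j$th unit vector to $v_j$, and let $\chi(z,B)$ list the answers for the $L$ columns of $B$. The difference $y-z=v_j$ identifies $j$. We therefore have a $(\mathbb Z_6^h,O(hL))$-splitting. Theorem 1 gives $R^*(M)\le g^{3+o(1)}/M$, which is the claimed bound at $M=mg$. ∎

## Appendix D: Proof of Theorem 5

### A. Lower Bound

Let $g=2\lfloor G/2\rfloor$, so that $g\ge8$ and $g\ge3G/4$. Take the low-rank library with
$$D=2\Big\lfloor \frac N{2g^2}\Big\rfloor,\qquad L=gD.$$
Since $N\ge g^3$ and $g$ is even, we have $D\ge g$ and $g^2D\le N\le2g^2D$. Hence (6) holds, and $ND^2\le2DL^2$.

Let $\beta\ge1$ and $M=DL/(12\beta)$. Bounds (3) and (7) give
$$R^*(M)\le\frac{12DL^2}{M}=144\beta L,\qquad R_{\rm ind}(\beta M)\ge\frac{gL}{16}.$$
The ratio is at least $g/(2304\beta)\ge G/(3072\beta)$.

### B. Upper Bound

Fix any library and $M>0$, with $R=R^*(M)>0$. Define
$$\varepsilon=\frac{\beta-1}2,\qquad\kappa=1+\frac1\varepsilon=\frac{\beta+1}{\beta-1},\qquad u=\max\Big\{\varepsilon M,\frac{GR}\beta\Big\},\qquad s=\Big\lceil\frac u{2M}\Big\rceil .$$
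Since $M\le sM$ and $u\le2sM$,
$$\beta M+\frac{GR}\beta\le M+3u\le7sM.\tag{12}$$

*1) The first reference set.* Apply Lemma 3(a) with this $s$ and $x=M+u$. Here $x-sM>u/2$, so we obtain $J_0$ with
$$\mathbb E\,H(W_{J_0})\le M+u,\qquad\mathbb E\,\psi_s(J_0,\mathbf d)\le2R\Big(1+\frac Mu\Big)\le2\kappa R.\tag{13}$$

*2) The second reference set.* We claim that there is a random set $J_1$ with
$$\mathbb E\,H(W_{J_1})\le28\,GsM,\qquad\mathbb E\,H\big(W_{\mathbf d([K])}\mid W_{J_1}\big)\le\frac{4GR}\beta.\tag{14}$$
Let $s_1=\lceil\beta G\rceil$. Then $s_1\le2\beta G$, and $s_1\le K$ because $\beta G\le G^2\le K$.

- Suppose that $G=K^{1/2}$. Apply Lemma 3(a) with $s_1$ and $x=2s_1M$. It gives $\mathbb E\,H(W_{J_1})\le4\beta GM$ and $\mathbb E\,\psi_{s_1}(J_1,\mathbf d)\le2R$. The receivers can be divided into $\lceil K/s_1\rceil\le2G/\beta$ groups of size at most $s_1$. Subadditivity of entropy and (12) give (14).
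- Suppose that $G=N^{1/3}$. Take $J_1=[N]$, so the conditional entropy in (14) is zero. Let $\tau=\lceil G^2/\beta\rceil\le2G^2/\beta$. Since $s_1\tau\ge N$, Lemma 3(b) gives $H(W_{[N]})\le4G(\beta M+GR/\beta)$. Now (12) gives (14).

*3) Memory.* Apply Lemma 4 with $p=\varepsilon/(28Gs)$, which is at most $1$. The set $J_1$ then takes memory at most $\varepsilon M$.

If $u=\varepsilon M$, cache $J_0$. The total memory is at most $(1+2\varepsilon)M=\beta M$. Otherwise $u=GR/\beta$, and we multicast $J_0$. This adds rate at most $M+u\le\kappa u=\kappa GR/\beta$.

*4) Rate.* We have $1/(ps)=28G/\varepsilon\le56\kappa G/\beta$. By (13) and (14),
$$R_{\rm ind}(\beta M)\le\frac{\kappa GR}\beta+2\kappa R\Big(1+\frac{56\kappa G}\beta\Big)+\frac{4GR}\beta\le120\,\kappa^2\,\frac G\beta\,R,$$
where the last step uses $\kappa\ge1$ and $G/\beta\ge1$. ∎
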